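# Sequential Change Detection with a Fixed Training Length: The Asymptotic Minimax Delay up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Bansal showed that a CUSUM test built from a universal code and an empirical pre-change distribution becomes optimal as the training length tends to infinity. We determine what can be achieved when the training length is fixed. The sources are memoryless on $k$ symbols, there are $n$ training symbols, and the change has total variation at least $\varepsilon$, where $\varepsilon$ is below an absolute constant. The average run length $\gamma$ and Lorden's delay are conditioned on the training data, and each is guaranteed with probability $0.9$. If $n\le c\sqrt k/\varepsilon^2$, the minimax delay is at least $\gamma$. If $n\ge C\sqrt k/\varepsilon^2$ and $\log\gamma\ge k\log(1/I)$, it equals $(\log\gamma)/I$ up to absolute constant factors, for an explicit rate $I=I(k,n,\varepsilon)$. In particular, for large $\gamma$, a delay logarithmic in $\gamma$ is possible when most symbols are absent from the training data, while Lorden's bound is attained up to a constant only from $n\asymp k/\varepsilon^2$ onwards.

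## I. Introduction

A monitoring system should react quickly when its data source changes and rarely when it does not. For known pre-change and post-change distributions $P$ and $Q$, Page's CUSUM test [1] achieves this. Lorden [2] showed that its delay, $(\log\gamma)/D(Q\|P)$ at average run length $\gamma$, is asymptotically the least possible.

In practice neither distribution may be available. Jacob and Bansal [3] replaced $Q$ by a universal code. Malik and Bansal [4] also replaced $P$ by the empirical distribution of a training sequence, and this was extended to Markov sources in [5]. The analysis in [4] assumes that every possible symbol has appeared in training, and its bounds depend on the smallest symbol probability. Optimality is obtained by letting the training length grow with $\gamma$. This leaves open how much training any test needs, and what a shortage of training costs.

In this paper we answer both questions up to constant factors, for large $\gamma$. Let $k$ be the alphabet size, $n$ the training length, and $\varepsilon$ the smallest change to be detected, in total variation. Put

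$$\ell=\log\frac{\varepsilon^4n^2}{k},\qquad \ell_0=\min\Big\{\ell,\ \log^+\frac kn\Big\},$$

$$I=\min\Big\{\varepsilon^2,\ \ \frac{\varepsilon^4n}{k},\ \ \frac{\varepsilon^4n^2}{k^2}\,(\ell+\ell_0^2)\Big\}.\tag{1}$$

Under the conditional criterion of Section II, for small $\varepsilon$ and $n\ge C\sqrt k/\varepsilon^2$, the minimax delay is of order $(\log\gamma)/I$ as soon as $\log\gamma\ge k\log(1/I)$ (Theorem IV.7). For example, let $\varepsilon$ be fixed and $n=k^\alpha$ with fixed $1/2<\alpha<1$. The optimal coefficient of $\log\gamma$ is then of order $k^{2-2\alpha}/\log^2k$.

The main work is the lower bound, which holds for every test. Its idea is that a long run without a change contains rare stretches whose statistics are correlated with the sampling errors in the training data. We construct such stretches so that they cannot be told apart from a real change. A modified CUSUM test matches the bound, including both logarithmic terms in (1).

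## II. Preliminaries

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. We write $\mathrm{TV}(P,Q)=\frac12\sum_i|P_i-Q_i|$. The Hellinger distance $H$ is given by $H^2(P,Q)=\sum_i(\sqrt{P_i}-\sqrt{Q_i})^2$, and it satisfies $H^2(P,Q)\le D(Q\|P)$.

The *training record* $Z$ consists of $n$ i.i.d. symbols from $P$ and an independent random seed. We then observe independent symbols $Y_1,Y_2,\dots$, with law $P$ before the change point $\nu$ and law $Q$ from $\nu$ on. A test is a stopping time $T\ge1$ that may depend on $Z$. Its conditional run length without a change and its conditional Lorden delay are

$$\mathrm{ARL}_P(z)=\mathbb E_P[T\mid Z=z],$$

$$W_{P,Q}(z)=\sup_{\nu\ge1}\ \max_{y_1^{\nu-1}:\,P(y_1^{\nu-1})>0}\mathbb E_\nu\big[(T-\nu+1)^+\mid Z=z,\ Y_1^{\nu-1}=y_1^{\nu-1}\big].$$

The second quantity is the delay measure of [4]. If $P$ has full support, it does not depend on $P$, and we write $W_Q(z)$.

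We call $T$ a $(\gamma,d)$*-test* if

- $\Pr\{\mathrm{ARL}_P(Z)\ge\gamma\}\ge0.9$ for every $P$, and
- $\Pr\{W_{P,Q}(Z)\le d\}\ge0.9$ for every $P,Q$ with $\mathrm{TV}(P,Q)\ge\varepsilon$.

The minimax delay $d^*$ is the infimum of the $d$ for which such a test exists. The first requirement is the guaranteed conditional performance used for control charts [7]. Averaging the run length over $Z$ would make the problem trivial, since a test could run forever with probability $0.01$ and otherwise stop at once.

We use the abbreviations

$$a=n/k,\qquad \sigma=\varepsilon^2na,\qquad\text{so that}\qquad \varepsilon^2\sigma=e^{\ell},\quad \sigma^2=na\,e^{\ell}.$$

Except in Theorem IV.7(i), we assume that $\ell$ exceeds a large absolute constant. Multiplying or dividing $n$ by $4$ then changes $I$ by at most a constant factor.

### A. Previous Work

**Tests with a universal code.** The test of [3] is a CUSUM test in which a code length $L$ replaces $-\log Q$ and each symbol pays a penalty $\lambda$. Its run length is controlled by the following result.

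**Theorem II.1 (Lorden [2]).** *Let $N$ be an extended stopping time of an i.i.d. sequence with $\Pr\{N<\infty\}\le1/\gamma$. Let $N_s$ be $N$ applied to $Y_s,Y_{s+1},\dots$. Then $\mathbb E\min_s(N_s+s-1)\ge\gamma$.*

The test of [4] uses an empirical estimate of $P$ with coordinatewise error $\delta$. Its analysis needs $\lambda>\log\frac{p_{\min}}{p_{\min}-\delta}$, so it does not apply when possible symbols are missing from the training data. Tests that optimize over candidate pre-change laws appear in [8] and [6]. Saha and Ramdas [6] prove first-order optimality for fixed distributions when the pre-change segment is much longer than $\log\gamma$. They also give an impossibility result for early changes.

**Distribution testing.** Paninski [9] found the threshold $\sqrt k/\varepsilon^2$ for uniformity testing. Two-sample testing with unequal sample sizes is treated in [10]–[12]. Running the high-confidence test of [12] on successive blocks requires $n$ to grow with $\log\gamma$.

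Up to logarithms, $\sqrt I$ has the same form as the tolerance found by Canonne, Jain, Kamath and Li [13]. In their problem the reference distribution is fixed before sampling and is close to $P$ in total variation. In ours it is chosen after sampling and must be close in divergence, so their bounds do not transfer. Acharya, Sun and Zhang [14] use transport arguments for lower bounds when an adversary alters the samples themselves.

## III. Modified CUSUM Test

### A. Estimation of Pre-Change Distribution

We replace the empirical distribution by a confidence set. Assume that we have independent counts $N_i,M_i\sim\mathrm{Poi}(x_i)$, where $x_i=nP_i$. These can be produced from $4n$ training symbols, except on an event of probability at most $0.01$. The construction is therefore applied in the end with $n/4$ in place of $n$.

For a distribution $R$ put $y_i=nR_i$. Two statistics measure the evidence against $R=P$.

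**First statistic.** Fix $K\le k$. In everything concerning this statistic, $a,\sigma,\ell,\ell_0$ are computed with $K$ in place of $k$. Put $u=1+\ell_0/4$, $\Lambda=e^u$, $s=\Lambda^2a$, and

$$g(t)=\frac1u\log\frac{s+t}{\Lambda a+t},\qquad S_K(R)=\sum_i g(y_i+M_i)\big[(N_i-y_i)^2-N_i\big].$$

The quadratic term is standard [15], and weights drawn from an independent sample are used in [11], [13]. Our weight $g(t)$ is an average of $r/(r+t)$ over the scales $r\in[\Lambda a,s]$. It satisfies

$$\frac{\Lambda a}{\Lambda a+t}\le g(t)\le1,\qquad tg(t)\le s,\qquad |tg'(t)|\le\frac1u.\tag{2}$$

The *radius* of $S_K$ is $\rho_K=\varepsilon^2au$ if $a<1$, and $\rho_K=\min\{\varepsilon,\varepsilon^2\sqrt a\}$ if $a\ge1$.

**Second statistic.** Let $\omega=\min\{\ell/8,1/a\}$. This statistic is used only when

$$a<1\quad\text{and}\quad \omega>(1+\ell_0/4)^2.\tag{3}$$

Condition (3) forces $\ell>2\log(1/a)$, and hence $\sigma^2\ge ne^{\ell/2}$. In the spirit of polynomial estimators such as [16], define $\phi(0)=\phi(1)=0$ and

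$$\phi(j+2)-2\phi(j+1)+\phi(j)=\frac{j!\,(-\omega)^j}{(2j+3)!}.$$

Then $\phi$ is $e^\omega$-Lipschitz. Let $G(x)=\mathbb E\phi(\mathrm{Poi}(x))$. Differentiating a Poisson expectation takes a forward difference, so with $z=\sqrt{\omega x}$,

$$G''(x)=e^{-x}\,\frac{z-\sin z}{z^3}\asymp\frac{e^{-x}}{1+\omega x}.\tag{4}$$

Also $G''(x)\le e^{-x}$ and $0\le G'\le1$. Put

$$S_*(R)=\sum_i\big[\phi(N_i)-G(y_i)-G'(y_i)(N_i-y_i)\big],$$

with radius $\rho_*=\varepsilon^2a\sqrt\omega$. By the Lipschitz bound, for any numbers $c_i\in[0,1]$,

$$\mathrm{Var}\sum_i\big(\phi(N_i)-c_iN_i\big)\le4e^{2\omega}n\le4\sigma^2e^{-\ell/4}.\tag{5}$$

**The confidence set.** If (3) holds, we use $S_*$ and $S_n$. Otherwise we use $S_k$ alone. Each radius in use is $\gtrsim\sqrt I$. This is immediate for $a\ge1$. For $a<1$ it follows from $I\le\varepsilon^4a^2(8\omega+\ell_0^2)$ and $\rho_n=\varepsilon^2\ge\rho_*$.

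Call $R$ *rejected* if some statistic in use is at least $\tau$ times its own value of $\sigma$. Here $\tau$ is the absolute constant of Lemma III.3. With $\rho=c_0\sqrt I$ for a small absolute constant $c_0$, define

$$\mathcal C=\{P':\ H(R,P')>\rho\ \text{ for every rejected }R\}.$$

### B. The Test

Let $\hat R$ denote the type of a string $Y_1^t$. We use the two-part code length

$$L(Y_1^t)=-\log\hat R(Y_1^t)+\log\binom{t+k-1}{k-1},$$

which satisfies Kraft's inequality $\sum e^{-L}\le1$. With $\lambda=\rho^2/8$, the test stops at the first $t$ for which

$$\max_{r\le t}\Big(-L(Y_r^t)-\sup_{P'\in\mathcal C}\log P'(Y_r^t)-(t-r+1)\lambda\Big)\ge\log\frac\gamma\lambda.\tag{6}$$

If $\mathcal C$ is empty, it stops at once.

### C. Behaviour Under Pre-Change Distribution

**Lemma III.1.** *Fix $\tau>0$. If $c$ is small enough and $\ell$ is large enough in terms of $\tau$, then each of the following has probability at least $0.99$:*

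*(a) $S_K(R)<\tau\sigma$ for all $R$ with $H(R,P)\le c\rho_K$;*

*(b) under (3), $S_*(R)<\tau\sigma$ for all $R$ with $H(R,P)\le c\rho_*$.*

*Proof.* Let $r$ be the radius of the ball, and put $\delta_i=|\sqrt{x_i}-\sqrt{y_i}|$, so that $\sum\delta_i^2\le nr^2$. Dropping the index, put $\zeta=N-x$ and $\xi=\zeta^2-N$. These variables are centred and uncorrelated, and

$$\mathbb E\zeta^2=x,\quad \mathbb E\xi^2=2x^2,\quad \mathbb E\zeta^4\lesssim x+x^2,\quad \mathbb E\xi^4\lesssim x^2+x^4.$$

(a) With $w=g(y+M)$ and $w_0=g(x+M)$, a summand of $S_K$ equals

$$w_0\xi+(w-w_0)\xi+2w\zeta(x-y)+w(x-y)^2.\tag{7}$$

The first term does not involve $R$, and (2) gives $\mathbb E(\sum w_0\xi)^2\le2sn$. For the other three terms we split the symbols into two groups.

*Symbols with $y+M\ge x/4$.* Here $w(x+y)\le5s$, so $w(x-y)^2\le10s\delta^2$ and $w|x-y|\le\sqrt{10s}\,\delta$. For $x>0$ we also have

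$$|w-w_0|\le\frac1u\Big|\log\frac{y+M}{x+M}\Big|\le\frac{8\delta}{u\sqrt x},$$

while $\xi=0$ if $x=0$. By Cauchy–Schwarz, these symbols contribute at most a constant times

$$\sqrt n\,r\Big[\frac1u\Big(\sum_{x_i>0}\frac{\xi_i^2}{x_i}\Big)^{1/2}+\Big(s\sum_i\zeta_i^2\Big)^{1/2}\Big]+snr^2.$$

The two random sums have means $2n$ and $n$.

*Symbols with $y+M<x/4$.* Here $x\le4\delta^2$ and $|w-w_0|\le\min\{1,2x/(\Lambda a)\}\le\sqrt{2x/(\Lambda a)}$. The last three terms of (7) therefore total at most $xV$, where

$$V=\mathbf 1\{M<x/4\}\Big(\sqrt{2/(\Lambda ax)}\,|\xi|+2|\zeta|+x\Big).$$

Since $\Pr\{M<x/4\}\le e^{-x/4}$, we get $\mathbb EV^4\lesssim1+(\Lambda a)^{-2}$. By Hölder's inequality, these symbols contribute at most $(4nr^2)^{3/4}(\sum_ix_iV_i^4)^{1/4}$.

None of the random sums above depends on $R$. By Markov's inequality, with probability $0.99$ we have throughout the ball

$$S_K(R)\lesssim\sqrt{ns}+n\Big[\frac ru+r\sqrt s+r^2s+r^{3/2}\big(1+(\Lambda a)^{-1/2}\big)\Big].$$

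The first term is $\Lambda\sigma e^{-\ell/2}\lesssim\sigma e^{-\ell/4}$. Now take $r=c\rho_K$.

If $a\ge1$, then $u=1$ and $s\asymp a$, and the bracket is $\lesssim r\sqrt a+r^2a\lesssim c\varepsilon^2a$.

If $a<1$, then $a\le e^{-4(u-1)}$. Hence $\sqrt s\le ea^{1/4}\lesssim1/u$ and

$$r^{1/2}\big(1+(\Lambda a)^{-1/2}\big)\le\sqrt{au}+\sqrt{u/\Lambda}\lesssim1/u.$$

The bracket is then $\lesssim r/u=c\varepsilon^2a$. Since $\sigma=n\varepsilon^2a$, this proves (a).

(b) Put $B(x,y)=G(x)-G(y)-G'(y)(x-y)\ge0$. Then

$$S_*(R)=\sum\big[\phi(N)-G(x)-G'(x)\zeta\big]+\sum\big(G'(x)-G'(y)\big)\zeta+\sum B(x,y).$$

The first sum is centred, does not involve $R$, and is controlled by (5). By (4), $\sqrt t\,G''(t)\lesssim\omega^{-1/2}$, so $|G'(x)-G'(y)|\lesssim\delta/\sqrt\omega$. Finally,

$$B(x,y)\le|x-y|\,|e^{-x}-e^{-y}|\le\frac{(x-y)^2}{\max\{x,y\}}\le4\delta^2.$$

So with probability $0.99$, throughout the ball, $S_*(R)\lesssim\sigma e^{-\ell/8}+nr/\sqrt\omega+nr^2$. For $r=c\rho_*$ the last two terms are $\lesssim c\sigma$, because $a\omega\le1$. ∎

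**Lemma III.2.** *For every $P$, the test (6) has $\mathrm{ARL}_P(Z)\ge\gamma$ with probability at least $0.9$.*

*Proof.* By Lemma III.1, $P\in\mathcal C$ with probability at least $0.97$. In that case, replacing the supremum in (6) by $\log P(Y_r^t)$ can only make the test stop earlier. By Kraft's inequality,

$$\Pr\big\{\exists t:\ -L(Y_1^t)-\log P(Y_1^t)-t\lambda\ge\log(\gamma/\lambda)\big\}\le\sum_{t\ge1}\frac\lambda\gamma e^{-t\lambda}\le\frac1\gamma.$$

Theorem II.1 completes the proof. ∎

### D. Behaviour Under Post-Change Distribution

**Lemma III.3.** *There is an absolute $\tau>0$ such that the following holds for large $\ell$. Let $E$ be a set of symbols with $\sum_{i\in E}|P_i-Q_i|\ge\varepsilon$.*

*(a) If $|E|\le K$, then $S_K(Q)\ge\tau\sigma$ with probability at least $0.98$.*

*(b) If (3) holds and $nQ_i\le1$ on $E$, then $S_*(Q)\ge\tau\sigma$ with probability at least $0.98$.*

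*Proof.* Let $y_i=nQ_i$.

(a) With probability $0.99$ we have $\sum M_i\le2n$. Condition on such counts. By Cauchy–Schwarz and (2), the mean of $S_K(Q)$ is

$$\mu=\sum_iw_i(x_i-y_i)^2\ge\frac{\varepsilon^2n^2}{\sum_{i\in E}\big(1+(y_i+M_i)/a\big)}\ge\frac\sigma4.$$

Put $v=\sum w_i^2x_i^2$, so that $v\le2sn+2\mu$. The variance of $S_K(Q)$ is

$$2v+4\sum_iw_i^2x_i(x_i-y_i)^2\le2v+4\mu\sqrt v.$$

Since $v/\mu^2\lesssim e^{-\ell/2}$, Chebyshev's inequality gives the claim.

(b) The mean of $S_*(Q)$ is $\sum B(x_i,y_i)$. For $i\in E$ put $d_i=|x_i-y_i|$ and $r_i=y_i+a\le2$. By (4) and $\omega\le1/a$, we have $G''\gtrsim a/r_i$ on $[0,2r_i]$. Taylor's formula gives

$$B(x_i,y_i)\gtrsim a\,d_i\min\{d_i/r_i,1\}\ge a\big(\varepsilon d_i/4-\varepsilon^2r_i/16\big).$$

As $\sum_Ed_i\ge\varepsilon n$ and $\sum_Er_i\le2n$, the mean is $\gtrsim\sigma$. Now apply (5) and Chebyshev's inequality. ∎

**Theorem III.4.** *For $\gamma\ge2$ and $\varepsilon\le1/2$, the test (6) is a $(\gamma,d)$-test with $d\lesssim(\log\gamma+k\log(1/I))/I$.*

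*Proof.* Let $\mathrm{TV}(P,Q)\ge\varepsilon$. If (3) fails, apply Lemma III.3(a) to the whole alphabet. If (3) holds, one of the sets $\{nQ_i\le1\}$ and $\{nQ_i>1\}$ can serve as $E$, and the latter has at most $n$ elements. In all cases $Q$ is rejected with probability at least $0.97$. On that event $H(Q,P')>\rho$ for all $P'\in\mathcal C$.

The type $\hat R$ of a block of $t\ge8k/\rho^2$ post-change symbols satisfies $\mathbb EH^2(\hat R,Q)\le k/t$. Hence $H(\hat R,Q)\le\rho/2$ with probability at least $1/2$. In that case $D(\hat R\|P')\ge\rho^2/4$ on $\mathcal C$, and the term of (6) for this block is at least

$$\frac{t\rho^2}8-k\log\big(e(1+t/k)\big)\ge\frac{(t-k)\rho^2}{16}-k\log\frac{16}{\rho^2}.$$

This exceeds the threshold for some $t\asymp(\log\gamma+k\log(1/\rho))/\rho^2$. Successive blocks are independent, so the expected delay after any history is at most $2t$. Lemma III.2 gives the run length. ∎

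## IV. Performance Bounds

### A. Reduction to a Pair of Models

**Lemma IV.1.** *For any test, any record $z$ and any $P'$, if $W_Q(z)\le d$ then $\mathrm{ARL}_{P'}(z)\le12d\,e^{6dD(Q\|P')}$.*

*Proof.* Since $d\ge1$, the integer $t=\lceil2d\rceil$ is at most $3d$. After any history without an alarm, $t$ symbols from $Q$ cause an alarm with probability at least $1/2$. Let $\pi$ be the corresponding probability under $P'$. Data processing gives $tD(Q\|P')\ge\frac12\log(1/\pi)-\log2$. Thus every block of length $t$ causes an alarm with conditional probability at least $\frac14e^{-2tD(Q\|P')}$. ∎

The lemma holds for each $z$ separately, so $Q$ may be chosen as a function of the training record. We exploit this symbol by symbol.

Put $\mathrm{kl}(y,x)=y\log(y/x)-y+x$ and $\eta=C_0\varepsilon$, where $C_0$ is a large constant. We take $\varepsilon$ small enough that $\eta\le1/4$. A *pair of models* consists of random triples $(x,y,N)$ and $(x',y',N')$, with $x,x'\ge a/2$ and $y,y'\ge a$, such that:

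- **(M1)** Given $(x,y)$, $N\sim\mathrm{Poi}(x)$. Given $x'$, $N'\sim\mathrm{Poi}(x')$.
- **(M2)** $\mathbb Ey\lesssim a$, and each of the events $x\ge(1+\eta/6)y$ and $x\le(1-\eta/6)y$ has probability $\gtrsim1$. These constants do not depend on $C_0$.
- **(M3)** The divergence of the law of $(y',N')$ from the law of $(y,N)$ is at most $0.02/k$.

Note that $y'$ may depend on $N'$. The *cost* of the pair is $\mathcal J=\mathbb E\,\mathrm{kl}(y',x')/a$.

**Lemma IV.2.** *Let $C_0$ and $k$ exceed suitable absolute constants. If a pair of models has cost $\mathcal J$, then every $(\gamma,d)$-test with $n/4$ training symbols satisfies $\gamma\le12d\,e^{60d\mathcal J}$.*

*Proof.* Take $k$ independent copies of each triple. Normalize the vectors $(x_i),(y_i),(x_i'),(y_i')$ to distributions $P,Q,P',Q'$, which have full support.

To form $Z$, list symbol $i$ exactly $N_i$ times, shuffle, and keep the first $n/4$ entries. If the list is too short, pad it with fresh draws from $P$. This has probability at most $0.01$, because $\sum x_i\ge n/2$. Add an independent seed. Form $Z'$ likewise from $N'$ and $P'$.

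By (M1), given $(P,Q)$ the record $Z$ is a training record from $P$. Given $P'$, the record $Z'$ is a training record from $P'$. By (M3) and Pinsker's inequality, the laws of $(Q,Z)$ and $(Q',Z')$ are within $0.11$ in total variation.

By (M2), with probability $0.98$ we have $\sum y_i\lesssim n$, and each of the two events in (M2) occurs for $\gtrsim k$ symbols. Each of these two groups then has $Q$-mass $\gtrsim1$. If $\sum x_i\le\sum y_i$, then $P_i\ge(1+\eta/6)Q_i$ on the first group. Otherwise $P_i\le(1-\eta/6)Q_i$ on the second. In both cases $\mathrm{TV}(P,Q)\ge\varepsilon$ for large $C_0$.

It follows that $\Pr\{W_Q(Z)\le d\}\ge0.88$, and hence $\Pr\{W_{Q'}(Z')\le d\}\ge0.77$. Also $\mathrm{ARL}_{P'}(Z')\ge\gamma$ with probability at least $0.9$. Finally,

$$D(Q'\|P')\le\frac{\sum_i\mathrm{kl}(y_i',x_i')}{\sum_iy_i'},$$

whose mean is at most $\mathcal J$. So $D(Q'\|P')\le10\mathcal J$ with probability at least $0.9$. The three events intersect, and Lemma IV.1 applies at a common point. ∎

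### B. The Rate $\varepsilon^4n/k$

**Lemma IV.3.** *There is a pair of models with cost $\lesssim\varepsilon^4a$.*

*Proof.* Let $f=2+\cos$. Let $\Theta$ be uniform on the circle and $\Xi$ an independent standard normal variable. Put $x=af(\Theta)$ and $y=af(\Theta+\eta\Xi)$, and draw $N\sim\mathrm{Poi}(x)$. The events $\Theta\in[\pi/3,\pi/2]$, $\pm\Xi\in[1,2]$ give (M2).

We follow the heat flow, as in Otto and Villani [17]. Given $N$, let $\pi_t$ be the density of $\Theta+\sqrt t\,\Xi$ on the circle. It is smooth and positive, and $\partial_t\pi_t=\frac12\pi_t''$. By the continuity equation, the solution of

$$\dot\theta_t=-\tfrac12(\log\pi_t)'(\theta_t),\qquad\theta_0=\Theta,$$

has conditional density $\pi_t$. Set $x'=x$, $N'=N$ and $y'=af(\theta_{\eta^2})$. Then $(y',N')$ and $(y,N)$ have the same law.

Convolution does not increase the Fisher information $\mathcal F(\pi)=\int\pi'^2/\pi$. Hence $\mathbb E[(\theta_t-\theta_0)^2\mid N]\le t^2\mathcal F(\pi_0)/4$. Since $\Theta$ is uniform,

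$$\mathbb E\mathcal F(\pi_0)=\mathbb E\big[(N/x-1)^2a^2f'(\Theta)^2\big]\le a.$$

Finally $\mathrm{kl}(y',x')\le(y'-x')^2/x'\le a(\theta_{\eta^2}-\theta_0)^2$. The cost is therefore at most $\eta^4a/4$. ∎

### C. Two Analytic Lemmas

The remaining term of (1) needs symbols at many probability scales. Write $\psi_j(t)=e^{-t}t^j/j!$, with $\psi_j=0$ for $j<0$, so that $\psi_j'=\psi_{j-1}-\psi_j$.

The first lemma is a one-dimensional variant, for the cost $\mathrm{kl}$, of the comparison between transport distance and a negative Sobolev norm [18].

**Lemma IV.4.** *Let $\alpha$ and $\beta>0$ be densities on $[a,\infty)$ of equal finite mass, with $\alpha\ge\beta/4$. Put $J(z)=\int_a^z(\alpha-\beta)$, and suppose that $-J(z)\le Cz\beta(z)$ for all $z$. Then the monotone coupling $\Pi$ of $y\sim\alpha$ and $x\sim\beta$ satisfies*

$$\int\mathrm{kl}(y,x)\,d\Pi\lesssim\int_a^\infty\frac{J(z)^2}{z\beta(z)}\,dz.$$

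*Proof.* Coupled points satisfy $\int_a^y\alpha=\int_a^x\beta$. Let $U$ be the open interval between them. If $x<z<y$, then $-J(z)=\int_x^z\beta+\int_z^y\alpha\ge\beta(U)/4$. If $y<z<x$, then likewise $J(z)\ge\beta(U)/4$. Thus $\int_U\beta/|J|\le4$.

When $x<y$, the hypothesis on $-J$ gives $\log(y/x)\le C\int_U\beta/|J|\le4C$. So $y/x$ is always bounded above, and therefore $\mathrm{kl}(y,x)\lesssim(\sqrt y-\sqrt x)^2$. By Cauchy–Schwarz,

$$(\sqrt y-\sqrt x)^2=\frac14\Big(\int_Uz^{-1/2}dz\Big)^2\le\int_U\frac{|J(z)|}{z\beta(z)}\,dz.$$

The pairs with $z\in U$ have $\Pi$-mass $|J(z)|$. Fubini's theorem finishes the proof. ∎

The second lemma moves a measure away from the origin while almost preserving its Poisson mixture. The iteration in its proof is the one used for band-limited recovery in [19].

**Lemma IV.5.** *Let $0<s\le1$, and let $\kappa$ be a measure on $[0,s]$ of finite mass $\|\kappa\|$. There is a smooth real function $h$, vanishing on $[0,4s]$, such that*

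$$|h^{(r)}(y)|\lesssim\|\kappa\|\,s^{-1-r}(s/y)^{20}\quad(r=0,1,2),\qquad \sup_j\Big|\int\psi_j\,d\kappa-\int\psi_jh\Big|\lesssim\|\kappa\|e^{-c/s}.$$

*Proof.* Fix an even real Schwartz function $\Phi$ with $\|\Phi\|_\infty\le1/12$ whose Fourier transform equals $1$ on some interval $[-c',c']$. Such a function is obtained by dilation. Fix an even smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.

Let $\mu_0$ be the symmetric measure on $[-1,1]$ whose image under $v\mapsto sv^2$ is $\kappa$. Define $\mu_{i+1}=\chi\cdot(\Phi*\mu_i)$. In total variation norm, $\|\mu_{i+1}\|\le\|\mu_i\|/2$. So $\mu=\sum_{i\ge0}\mu_i$ is supported in $[-3,3]$ and has norm at most $2\|\kappa\|$.

The function $h_0=(1-\chi)(\Phi*\mu)$ is even, vanishes on $[-2,2]$, and has each Schwartz seminorm $O(\|\kappa\|)$. Moreover $\mu_0-h_0=\mu-\Phi*\mu$. Put $h(y)=h_0(\sqrt{y/s})/\sqrt{sy}$. This function satisfies the derivative bounds. With $\Psi_s(v)=\psi_j(sv^2)$,

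$$\Big|\int\psi_j\,d\kappa-\int\psi_jh\Big|=\Big|\int(\Psi_s-\Phi*\Psi_s)\,d\mu\Big|\lesssim\|\kappa\|\int_{|\xi|\ge c'/\sqrt s}|\hat\Psi_1(\xi)|\,d\xi.$$

For real $v,w$ we have $|\Psi_1(v+iw)|=e^{2w^2}\psi_j(v^2+w^2)$. Also

$$\int_{\mathbb R}\psi_j(v^2+w^2)\,dv=\int_0^\infty\psi_j(t+w^2)\,t^{-1/2}dt\le3.$$

Shifting the contour by $|w|=|\xi|/4$ gives $|\hat\Psi_1(\xi)|\le3e^{-\xi^2/8}$, uniformly in $j$. ∎

### D. The Rate $\varepsilon^4(n/k)^2(\ell+\ell_0^2)$

**Lemma IV.6.** *There is an absolute $c_1>0$ such that, if $6a\le c_1/\ell$ and $\varepsilon$ is small enough, there is a pair of models with cost $\lesssim\varepsilon^4a^2(\ell+\ell_0^2)$.*

*Proof.* A large constant $C_1$ and the small constant $c_1$ are fixed in Step 3. Until then, no implied constant depends on them. Define two scales as follows.

- **Case A:** if $C_1ae^\ell\le1$, let $s_0=s_1=C_1ae^\ell$.
- **Case B:** otherwise, let $s_0=c_1/\ell$ and $s_1=1$.

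In both cases $6a\le s_0\le s_1\le1$ and $\sigma/(ns_0)\le\varepsilon^2$. Put $\Gamma=1+\log(s_1/a)$. In both cases $\Gamma\le1+\ell_0+\log C_1$.

*Step 1: the triple $(x,y,N)$.* For $y\ge a$ let

$$m(y)=c_mn\Big[\sqrt{a/y}+\sqrt{s_0/y}\ \mathbf 1\{y\ge s_0\}+\frac1\Gamma\min\big\{1,\sqrt{s_1/y}\big\}\Big],\qquad b(y)=\frac{m(y)}{y^2}.$$

Here $c_m\in[1/3,3/2]$ is chosen so that $\int b=k$. The function $\sqrt y\,m(y)$ is nondecreasing, and

$$\int_a^\infty\frac{m(y)}y\,dy\lesssim n,\qquad\int_a^{(j+1)s_1}\frac{dy}{y\,m(y)}\lesssim\frac{\Gamma^2\sqrt j}n\quad(j\ge1).\tag{8}$$

Draw $y$ from $b/k$. We set $x=y$, with two exceptions.

First, if $y\in[a,2a]$, set $x=y+\eta a$ or $x=y-\eta a$, each with probability $1/4$. Together with (8), this gives (M2). For smooth $f$, this exception contributes $\int f''d\kappa$ to $k\,\mathbb E[f(x)-f(y)]$, where $\kappa$ has density

$$t\mapsto\frac14\int_a^{2a}b(y)\,(\eta a-|t-y|)^+dy.$$

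The measure $\kappa$ is supported in $[0,3a]$ and has mass $\lesssim\sigma$.

The second exception occurs only in Case B, and its purpose is to hide the first. Let $h$ be given by Lemma IV.5 for $\kappa$ and $s=s_0$. In Case A put $h=0$. Since $m(y)\gtrsim n\sqrt{s_0/y}$ on the support of $h$,

$$|h''|/b\lesssim\varepsilon^2,\qquad|h'|/b\lesssim\varepsilon^2s_0.$$

For small $\varepsilon$ we thus have $b/2-h''\ge b/4$. Let $F$ be the increasing bijection of $[4s_0,\infty)$ that carries the density $b/2$ to $b/2-h''$. If $y\ge4s_0$, set $x=F(y)$ with probability $1/2$.

The map satisfies $\int_y^{F(y)}(b/2-h'')=h'(y)$, and $b(t)\asymp b(y)$ for $|t-y|\le s_0$. Hence $|F(y)-y|\le s_0$ and $|F(y)-y|\lesssim|h'(y)|/b(y)$.

Finally draw $N\sim\mathrm{Poi}(x)$. Let $\alpha_j(y)$ be $k$ times the joint density of $(y,N)$ at $(y,j)$. Put

$$\beta_j=b\psi_j,\qquad\Delta_j=\alpha_j-\beta_j,\qquad e_j=\int\Delta_j.$$

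Then $\alpha_j\ge\beta_j/2$, and integration by parts gives

$$e_j=\int\psi_j''\,d\kappa-\int\psi_j''h.\tag{9}$$

The function $\Delta_j$ vanishes outside the two exceptional ranges. On them,

$$|\Delta_j(y)|\lesssim\begin{cases}\dfrac\sigma a\,\sup_{|t-y|\le\eta a}|\psi_j''(t)|,&y\in[a,2a],\\[2mm] |h'(y)|\,\sup_{|t-y|\le s_0}|\psi_j'(t)|,&y\ge4s_0.\end{cases}\tag{10}$$

*Step 2: integrals of $|\Delta_j|$.* Let $U_j=[s_0,2s_0]$ for $j\le1$, and $U_j=[js_1,(j+1)s_1]$ for $j\ge2$. Define

$$J_j^-(z)=\mathbf 1\{z\le\max U_j\}\int_a^z|\Delta_j|,\qquad J_j^+(z)=\mathbf 1\{z\ge\min U_j\}\int_z^\infty|\Delta_j|.$$

We estimate these in three parts.

(i) *$J_j^-$ for $j\ge2$.* In (10) we always have $y/2\le t\le2y$ and $(t-y)^2\le y$. Therefore

$$\frac{\psi_j(t)^2}{\psi_j(y)}=e^{(t-y)^2/y}\,\psi_j(t^2/y)\lesssim j^{-14}y^2(1+y)^{12}.$$

The last step uses $\sum_{j\ge2}j^{14}\psi_j(v)\lesssim v^2(1+v)^{12}$. Also $|\psi_j^{(r)}(t)|\le(1+j/t)^r\psi_j(t)$ for $r=1,2$. With $\varphi_j(y)=\psi_j(y)/y^2$, the bounds (10) yield

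$$\int\frac{|\Delta_j|}{\sqrt{\varphi_j}}\lesssim\sigma j^{-5}+j^{-6}\int|h'(y)|\,y(1+y)^7dy\lesssim\sigma j^{-5}.\tag{11}$$

The function $\varphi_j$ increases up to $j-2$ and has logarithmic derivative at least $-1$. So

$$\varphi_j(y)\le e^3\varphi_j(z)\qquad\text{for }y\le z\le j+1.\tag{12}$$

Hence $J_j^-(z)\lesssim\sigma j^{-5}\sqrt{\varphi_j(z)}$. Since $\beta_j=m\varphi_j$, (8) gives

$$\sum_{j\ge2}\int\frac{(J_j^-)^2}{z\beta_j}\,dz\lesssim\frac{\sigma^2\Gamma^2}n.\tag{13}$$

(ii) *$J_j^-$ for $j\le1$.* On $[a,2s_0]$ we have $J_j^-\lesssim\sigma$ and $z\beta_j(z)\gtrsim m(z)\gtrsim n/\Gamma$. Using $a\Gamma\le1$, we get

$$J_j^-\lesssim z\beta_j,\qquad\int\frac{(J_j^-)^2}{z\beta_j}\,dz\lesssim\frac{\sigma^2\Gamma}n.\tag{14}$$

(iii) *$J_j^+$ for all $j$.* In Case A it vanishes. In Case B, let $\bar\psi_j=\psi_j+\psi_{j-1}$, which bounds $|\psi_j'|$. This function is nonincreasing beyond $\min U_j$, and $e^t\bar\psi_j(t)$ is nondecreasing. So for $z\ge\min U_j$, (10) gives

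$$J_j^+(z)\lesssim\frac\sigma{s_0}\Big(\frac{s_0}z\Big)^{19}\Big(1+\frac jz\Big)\psi_j(z),\qquad\text{while}\qquad z\beta_j(z)\gtrsim\frac n{s_0}\Big(\frac{s_0}z\Big)^{2}\psi_j(z).$$

In this range $1+j/z\le2/s_0$. Also $\sum_j(1+j/z)^2\psi_j(z)=4+1/z$. Thus in Case B,

$$J_j^+\lesssim z\beta_j,\qquad\sum_j\int\frac{(J_j^+)^2}{z\beta_j}\,dz\lesssim\frac{\sigma^2}{ns_0}\int_{s_0}^\infty\Big(\frac{s_0}z\Big)^{36}\Big(4+\frac1z\Big)dz\lesssim\frac{\sigma^2}{ns_0}.\tag{15}$$

*Step 3: equalizing the masses.* Put $\tilde\alpha_j=\alpha_j-e_j\mathbf 1_{U_j}/|U_j|$, which has the same mass as $\beta_j$. Let $B_j=|U_j|\inf_{U_j}\beta_j$. For $j\le1$ we have $B_j\gtrsim n$. For $j\ge2$, Stirling's formula gives $\psi_j\gtrsim s_1^j/\sqrt j$ on $U_j$, so

$$B_j\gtrsim n\sqrt{s_0/s_1}\ s_1^{j-1}j^{-3}.$$

In Case A, (9) gives $|e_j|\lesssim\sigma(3a)^{(j-2)^+}$. As $3a\le s_1/2$,

$$\frac{|e_j|}{B_j}\lesssim\frac\sigma{ns_1}\,2^{-j}(j+1)^3\lesssim\varepsilon^2,\qquad\sum_j\frac{e_j^2}{B_j}\lesssim\frac{\sigma^2}{ns_1}=\frac1{C_1}.$$

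In Case B, (9) and Lemma IV.5 give $|e_j|\lesssim\sigma e^{-c/s_0}$, since $\psi_j''=\psi_{j-2}-2\psi_{j-1}+\psi_j$. For $j\ge2$, (11) and $\varphi_j\le1$ also give $|e_j|\lesssim\sigma j^{-5}$. As $B_j\gtrsim ns_0(j+1)^{-3}$,

$$\frac{|e_j|}{B_j}\lesssim\frac{\varepsilon^2}{(j+1)^2},\qquad\sum_j\frac{e_j^2}{B_j}\lesssim\varepsilon^2\sigma e^{-c/s_0}=e^{\ell-c\ell/c_1}.$$

Fix $C_1$ and $c_1$ so that $\sum e_j^2/B_j\le0.01$ in both cases. Take $\varepsilon$ small enough that $|e_j|\le B_j/4$. Then $\tilde\alpha_j\ge\beta_j/4$, and

$$k\,D(\tilde\alpha/k\,\|\,\alpha/k)\le\sum_j\int\frac{(\tilde\alpha_j-\alpha_j)^2}{\alpha_j}\le0.02.\tag{16}$$

*Step 4: the triple $(x',y',N')$.* Draw $x'$ from $b/k$ and $N'\sim\mathrm{Poi}(x')$. If $N'=j$, let $y'$ be the image of $x'$ under the monotone map from $\beta_j$ to $\tilde\alpha_j$. Then (M1) holds, and (16) is (M3).

Put $J_j(z)=\int_a^z(\tilde\alpha_j-\beta_j)$. To the left of $U_j$ it equals $\int_a^z\Delta_j$. To the right it equals $-\int_z^\infty\Delta_j$. On $U_j$ it is a convex combination of the two. Hence $|J_j|\le J_j^-+J_j^+$.

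We check the hypothesis $-J_j\lesssim z\beta_j$ of Lemma IV.4. It follows from parts (ii) and (iii), unless $j\ge2$ and $z\le\max U_j$. In that case, (12) and the monotonicity of $\sqrt y\,m(y)$ give

$$-J_j(z)\le\int_a^z\beta_j\le e^3\varphi_j(z)\int_a^zm\le2e^3z\beta_j(z).$$

Apply Lemma IV.4 for each $j$ and add (13)–(15). This gives $k\,\mathbb E\,\mathrm{kl}(y',x')\lesssim\sigma^2(\Gamma^2+\ell)/n$. Dividing by $ka=n$ shows that the cost is $\lesssim\varepsilon^4a^2(\ell+\ell_0^2)$. ∎

### E. Optimality

**Theorem IV.7.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all $k\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\gamma\ge2$.*

*(i) If $n\le c\sqrt k/\varepsilon^2$, then $d^*\ge\gamma$.*

*(ii) If $n\ge C\sqrt k/\varepsilon^2$, then with $I$ as in (1),*

$$c\,\frac{\log(\gamma I/12)}I\ \le\ d^*\ \le\ C\,\frac{\log\gamma+k\log(1/I)}I.$$

*In particular, $d^*\asymp(\log\gamma)/I$ whenever $\log\gamma\ge k\log(1/I)$.*

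*Proof.* (i) We use Paninski's construction [9]. Let $Q$ be uniform on $k'=2\lfloor k/2\rfloor$ symbols, grouped in pairs. Let $P$ give the members of each pair the masses $(1\pm2\varepsilon)/k'$, in an independent random order. Then $\mathrm{TV}(P,Q)=\varepsilon$. With independent uniform signs $r_i$,

$$1+\chi^2(\mathbb EP^n\|Q^n)=\mathbb E\Big(1+\frac{8\varepsilon^2}{k'}\sum_{i\le k'/2}r_i\Big)^n\le e^{16n^2\varepsilon^4/k'}.$$

For small $c$, the two laws of the training record are therefore within $0.1$ in total variation.

Taking $\nu=1$ shows that $W_{P,Q}\ge\mathrm{ARL}_Q$. So when the training data come from $Q$, a $(\gamma,d)$-test has $\mathrm{ARL}_Q(Z)\le d$ with probability at least $0.8$. It also has $\mathrm{ARL}_Q(Z)\ge\gamma$ with probability at least $0.9$. Hence $d\ge\gamma$.

(ii) The upper bound is Theorem III.4. For the lower bound, we show that every $(\gamma,d)$-test satisfies

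$$\gamma\le12d\,e^{CdI}.\tag{17}$$

Let $P$ and $Q$ give the first symbol masses $1/2$ and $1/2+\varepsilon$, and spread the rest evenly. Then $\mathrm{TV}(P,Q)=\varepsilon$ and $D(Q\|P)\le4\varepsilon^2$. Some record satisfies both guarantees, so Lemma IV.1 gives (17) with $\varepsilon^2$ in place of $I$. If $k$ is below the constant in Lemma IV.2, then $I\asymp\varepsilon^2$ and (17) follows.

Otherwise apply Lemmas IV.2, IV.3 and IV.6 with $4n$ in place of $n$. They give (17) with the second and third terms of (1) in place of $I$. When the hypothesis of Lemma IV.6 fails, the third term is at least a constant times the second, so Lemma IV.3 suffices.

Since $d\le e^{dI}/I$, inequality (17) gives the stated lower bound. For the last assertion, note that $\log\gamma\ge k\log(1/I)$ implies $\gamma\ge I^{-2}\ge\varepsilon_0^{-4}$, so that $\log(\gamma I/12)\asymp\log\gamma$. ∎

## V. Conclusion and Future Work

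For small $\varepsilon$ and large $\gamma$, we have found the cost of a finite training sequence up to absolute constants. The assumption of [4] that every symbol has been seen can be removed: order $\sqrt k/\varepsilon^2$ training symbols are necessary and sufficient for a delay logarithmic in $\gamma$. To reach the worst-case delay $(\log\gamma)/\varepsilon^2$ of a test that knows both distributions, up to a constant, order $k/\varepsilon^2$ symbols are necessary and sufficient. Formula (1) gives the trade-off between these two lengths.

Our bounds are shown to match when $\log\gamma\ge k\log(1/I)$, and we have not determined the minimax delay for smaller run lengths. The lower bound uses Lorden's worst case over the monitored pre-change symbols, so criteria that average over these symbols may allow shorter delays. Other natural questions are an efficient implementation of the supremum in (6) and the analogue of (1) for Markov sources.
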